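# The Hamiltonian p-median Problem: The Size of Linear Relaxations Implying the Quasi-Hamiltonian Cycle Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hamiltonian $p$-median problem asks for a cheapest cover of $n$ vertices by $p$ disjoint cycles. Barbato and Gouveia strengthened its edge formulation with the quasi-Hamiltonian cycle (QHC) inequalities. We determine, up to constant factors in the exponent, how many inequalities a linear relaxation with arbitrary additional variables needs in order to imply this family. For all $p\ge2$ and $n\ge3p$, the logarithm of this number is $\Theta(\log n+d\log(2p/d))$, where $d=\min\{p,n-3p\}$. The same estimate holds when all right-hand sides are raised by a fixed $\varepsilon<2/3$, whereas polynomial size suffices for $\varepsilon=2/3$. For $p=\lfloor n/3\rfloor$ the QHC inequalities need only polynomial size. In that case we prove that the restricted cut and 3-cut constraints of the same authors need size $2^{\Omega(n)}$, even when their right-hand side is lowered to any fixed positive constant.

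**Keywords—** Hamiltonian $p$-median problem; valid inequality; extended formulation; nonnegative rank; lower bound

## 1 Introduction

An instance of the *Hamiltonian $p$-median problem* (HpMP) consists of an integer $p$ and a complete graph $G=(V,E)$ with $n$ vertices and weighted edges. A solution is a set of $p$ vertex-disjoint cycles, each of length at least 3, covering $V$. The goal is to find a solution of minimum weight. Throughout we assume $p\ge2$ and $n\ge3p$.

Barbato and Gouveia [3] exclude covers with too few cycles by means of the *quasi-Hamiltonian cycle* (QHC) inequalities. Their branch-and-cut algorithm uses only edge variables, and it is competitive with algorithms whose models have additional variables. However, the QHC family is very large, and at fractional points it is separated only heuristically.

**Motivations and contributions of the paper.** Additional variables can often replace a large family of inequalities, as flows replace the cut constraints of the traveling salesman problem. A small model at least as strong as the QHC inequalities would make their separation unnecessary. We determine how small such a model can be.

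Let $\tau_\varepsilon(n,p)$ be the least number of inequalities in a linear relaxation of the HpMP, with any additional variables, that implies every QHC inequality up to an additive error $\varepsilon\ge0$. Put

$$s=n-3p,\qquad d=\min\{p,s\},\qquad \kappa=d\log_2(2p/d),$$

with $\kappa=0$ if $d=0$.

**Theorem 1.** *Let $p\ge2$ and $n\ge3p$.*

*(i) For every fixed $0\le\varepsilon<2/3$ we have $\log\tau_\varepsilon(n,p)=\Theta(\log n+\kappa)$, with constants depending only on $\varepsilon$.*

*(ii) For $\varepsilon\ge2/3$ we have $\tau_\varepsilon(n,p)\le n^{O(1)}$, with an absolute constant in the exponent.*

Thus a polynomial-size relaxation implying all QHC inequalities exists exactly when $\kappa=O(\log n)$. This includes the cases $p=O(\log n)$ and $n-3p=O(1)$. For the values $p=\lfloor n/10\rfloor,\lfloor n/7\rfloor,\lfloor n/5\rfloor,\lfloor n/4\rfloor$ tested in [3], the required size is $2^{\Theta(n)}$.

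For the remaining tested value, $p=\lfloor n/3\rfloor$, we show that the restricted cut and 3-cut constraints of [3] require size $2^{\Omega(n)}$. Hence in none of the five regimes can a linear relaxation of subexponential size imply all the valid inequalities of [3].

The polynomial-size relaxation in part (ii) also implies, with no error, all Hamiltonian cycle inequalities and all QHC inequalities proved to be facet-defining in [3].

**Outline.** Section 2 discusses earlier work and Section 3 gives the definitions. Section 4 proves the lower bound of Theorem 1 and Section 5 proves the upper bounds. Section 6 treats the cut constraints. The matrix bound behind Sections 4 and 6 is proved in Appendix A.

## 2 Literature Review

Hupp and Liers [11] studied the HpMP polytope in the edge variables. Gollowitzer *et al.* [9] compared edge formulations with models having additional variables, and further models of the latter kind appear in [5, 8]. The paper [3] introduces the inequalities considered here, proves their validity and identifies facets among them. These works analyse particular formulations. We know of no earlier bound on the size of an arbitrary formulation implying the inequalities of [3].

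Yannakakis [19] related the size of extended formulations to nonnegative rank, and Braun *et al.* [6] treated formulations lying between two given polyhedra. Rothvoß [16] proved that the perfect matching and traveling salesman polytopes need size $2^{\Omega(n)}$. Bounds of this kind for the HpMP polytope do not answer our question, because a relaxation need not describe that polytope. For example, for $p=2$ it has a traveling salesman polytope on $n-3$ vertices as a face, and yet $\tau_0(n,2)$ is polynomial. Size bounds connected with particular families of traveling salesman inequalities are studied in [2].

The closest results concern the odd cut inequalities for matchings. Braun and Pokutta [7] extended the bound of [16] to weakened right-hand sides. Sinha [17] obtained tight bounds for small odd sets through a lopsided version of the argument. A recent preprint [15] treats semidefinite formulations.

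We take from [16] the use of a random partition with a core of constant size, and from [17] the lopsided setting. In our case the slack of an inequality depends on the order of the vertices along its cycle, and we control it only for special pairs of a cycle and a solution. We therefore prove a rank bound for a partially specified matrix, with triples in place of matching edges.

Our upper bounds use two known devices. The first is the Karchmer–Wigderson game [13] on a monotone threshold formula, applied to extended formulations in [4, 10]. The second is colour coding [1], applied to extended formulations in [12].

## 3 Inequalities, Relaxations and Related Known Results

Let $\Sigma\subseteq\{0,1\}^E$ be the set of incidence vectors of solutions. Each of them satisfies

$$x(\delta(v))=2\quad\forall v\in V,\qquad 0\le x_e\le1\quad\forall e\in E.\tag{1}$$

No cycle of a solution has more than $s+3$ vertices. We call a cycle $C$ of $G$ *admissible* if $|C|\ge s+4$, or equivalently if $n-|C|\le3p-4$. The QHC inequalities, valid by [3, Proposition 1], are

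$$x(C)\le|C|-p+\left\lfloor\frac{n-|C|}{3}\right\rfloor\qquad\forall C\text{ admissible}.\tag{2}$$

Those with $|C|=n$ are the *Hamiltonian cycle inequalities*.

A *linear relaxation* is a system of linear equations and inequalities in variables $(x,y)$ whose projection onto $x$ contains $\Sigma$ and satisfies (1). Its *size* is its number of inequalities. It *implies* the inequalities that are valid for its projection. So $\tau_\varepsilon(n,p)$ is the minimum size of a linear relaxation implying (2) with $\varepsilon$ added to every right-hand side.

The *slack* of a valid inequality $ax\le b$ is the function $b-ax$ on $\Sigma$. For a family $\mathcal I$ of valid inequalities, let $\rho(\mathcal I)$ be the least number of nonnegative functions on $\Sigma$, called *generators*, whose conic hull contains all the slacks. Equivalently, $\rho(\mathcal I)$ is the nonnegative rank $\operatorname{rank}_+$ of the matrix of slacks. We recall the factorization theorem in the form that we need.

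**Proposition 1** ([6, 19]). *The minimum size of a linear relaxation implying $\mathcal I$ lies between $\rho(\mathcal I)-1$ and $\rho(\mathcal I)+2|E|$.*

*Proof.* Given a relaxation, fix a lift $(x,y)$ of each solution. By duality, the slack of every implied inequality is a conic combination of the slacks of the system and the constant 1.

Conversely, given generators $g_j$, take (1) and one variable $y_j\ge0$ for each generator. For each inequality $ax\le b$ of $\mathcal I$, with slack $\sum_j\alpha_jg_j$ and $\alpha\ge0$, add the equation $b-ax=\sum_j\alpha_jy_j$. □

**Remark 1.** Every linear relaxation has size at least $(n-3)/2$. Indeed, a bounded projection of a system with $N$ inequalities has dimension at most $N$. A minimal set of solutions covering $E$ has at least $(n-1)/2$ members. Each member has an edge used by no other, so these solutions are linearly independent.

## 4 A Lower Bound for the Quasi-Hamiltonian Cycle Inequalities

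We begin with an example. To *close* a path means to add the edge between its ends. A path on 12 vertices can be cut and closed into four triangles, or into three 4-cycles.

If the path is part of $C$, neither choice contributes to the slack of (2), since every cycle formed costs exactly one edge of $C$. If the path lies outside $C$, each 4-cycle wastes one vertex, and the rounding in (2) forgives at most two wasted vertices. The slack therefore counts the 4-cycles outside $C$, less a constant. We will show that subtracting this constant requires many inequalities.

### 4.1 A Partially Specified Matrix

Let $W=\{1,\dots,m\}$. A *pattern* is a partition $P$ of $W$ into singletons and triples. We write $S(P)$ for the union of its singletons. Two patterns $P$ and $Q$ are *compatible* if

- every triple of $P$ is a triple of $Q$ or is contained in $S(Q)$, and
- every triple of $Q$ is a triple of $P$ or is contained in $S(P)$.

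We put $\ell(P,Q)=|S(P)\cap S(Q)|$.

**Proposition 2.** *For every $0<\gamma\le2$ there is an integer $L_0\ge256$ with the following property. Let $L\ge L_0$ and $r\ge1$ be integers, and let $m=3r(L^3+L)+2$. Let $M$ be a matrix with entries in $[0,\Delta]$, with one row for each pattern and one column for each pattern having $3r+5$ singletons. If $M_{PQ}=\ell(P,Q)-\gamma$ for all compatible pairs, then*

$$\operatorname{rank}_+M\ \ge\ \frac{\gamma}{200\,\Delta}\,L^{\gamma r/1600}.$$

*Proof (Sketch).* We decompose $M$ into weighted rectangles and sample compatible pairs whose common singletons lie in a random set $K$ of 8 elements. If the total weight is small, each rectangle is described on $K$, up to a small average error, by a family of triples of $K$. The least eigenvalue of the Kneser graph then gives a linear inequality between the average entries with $\ell=2$, $5$ and $8$. This inequality is tight for $\gamma=0$ and fails for $\gamma>0$. Appendix A contains the full proof. □

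### 4.2 From Patterns to Cycles

**Proposition 3.** *Let $0\le\varepsilon<2/3$ and $\gamma=2-3\varepsilon$, and let $L,r,m$ be as in Proposition 2. If $3r+5\le s$ and $4m\le3p-4$, then*

$$\tau_\varepsilon(n,p)+1\ \ge\ \frac{\gamma}{600\,n}\,L^{\gamma r/1600}.$$

*Proof.* Fix disjoint oriented paths $R_1,\dots,R_m$ of $G$, each on four vertices. Fix also a path $Z$ through the other $n-4m$ vertices. For a triple $T=\{i<j<k\}$ of $W$, let $R_T$ be the 12-vertex path obtained by concatenating $R_i$, $R_j$ and $R_k$.

*Solutions.* Let $Q$ be a pattern with $3r+5$ singletons. Close $R_i$ for every $i\in S(Q)$. For every triple $T$ of $Q$, cut $R_T$ into four 3-vertex paths and close them. This produces $p_0=(4m-3r-5)/3$ cycles.

The hypotheses give $p-p_0\ge2$ and $n-4m\ge3(p-p_0)$. So we can cut $Z$ into $p-p_0$ paths with at least three vertices each, and close them. The result is a solution $x^Q$.

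*Inequalities.* For a pattern $P$, concatenate $Z$ and the paths $R_T$ for all triples $T$ of $P$. Let $C_P$ be the cycle obtained by closing this path. With $u=|S(P)|$ we have $n-|C_P|=4u\le3p-4$, so $C_P$ is admissible. Moreover, $u\equiv m\equiv2\pmod3$.

*Slacks.* Suppose that $P$ and $Q$ are compatible, and write $\ell=\ell(P,Q)$. By compatibility, every cycle of $x^Q$ either avoids $V(C_P)$ or is obtained by closing a subpath of $C_P$. The number of cycles of the first kind is

$$o=\ell+\frac{4(u-\ell)}3=\frac{4u-\ell}3.$$

The other $p-o\ge2$ cycles divide $C_P$ into $p-o$ subpaths. The edges of $C_P$ missing from $x^Q$ are exactly the $p-o$ edges between consecutive subpaths. Hence $x^Q(C_P)=|C_P|-p+o$, and the slack of the relaxed inequality is

$$\left\lfloor\frac{4u}3\right\rfloor-o+\varepsilon=\frac{\ell-2}3+\varepsilon=\frac{\ell-\gamma}3.$$

For incompatible pairs the slack lies in $[0,n]$. Thus three times this submatrix of slacks satisfies the hypotheses of Proposition 2 with $\Delta=3n$. Proposition 1 completes the proof. □

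*Proof of the lower bound in Theorem 1(i).* Remark 1 gives $\log\tau_\varepsilon=\Omega(\log n)$. Let $r=\lfloor d/(8L_0^3)\rfloor$. If $r=0$, then $\kappa=O(\log n)$ and we are done.

Otherwise let $L=\lfloor(p/(8r))^{1/3}\rfloor$. Then

$$L\ge\lfloor L_0(p/d)^{1/3}\rfloor\ge\max\{L_0,(2p/d)^{1/3}\}.$$

We also have $3r+5\le8r\le s$ and $4m+4=12r(L^3+L)+12\le24rL^3\le3p$. Since $r\ge d/(16L_0^3)$, Proposition 3 gives

$$\kappa=O(r\log L)=O(\log\tau_\varepsilon+\log n)=O(\log\tau_\varepsilon).\qquad\square$$

**Remark 2.** The loss is visible in the LP bounds of metric instances. A relaxation of size less than $\tau_\varepsilon(n,p)$ contains a point violating (2) by more than $\varepsilon$ for some $C$. Give weight 1 to the edges of $C$ and weight 2 to all others. Under (1) the objective equals $2n-x(C)$. So the bound of the relaxation is more than $\varepsilon$ below the bound given by (1) and (2).

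## 5 Relaxations Attaining the Lower Bound

By Proposition 1, it suffices to exhibit few generators. We construct them on subsets of $\Sigma$, using the following observation.

**Remark 3.** Let $\mathcal H$ be a family of subsets of $\Sigma$. For $H\in\mathcal H$, let $\mathcal G_H$ be a set of nonnegative functions on $H$. Suppose that, for each inequality of $\mathcal I$, we can partition $\Sigma$ into members $H$ of $\mathcal H$ on which the slack belongs to $\operatorname{cone}(\mathcal G_H)$. Extending the functions by zero gives $\rho(\mathcal I)\le\sum_H|\mathcal G_H|$. The partition may depend on the inequality.

### 5.1 Polynomial Size without Rounding

We say that $H\subseteq\Sigma$ *splits* a cycle $C$ if there are two vertices $a,b\in V(C)$ that lie on different cycles in every solution of $H$.

**Proposition 4.** *There is a family $\mathcal H$ of $n^{O(1)}$ subsets of $\Sigma$ such that, for every admissible $C$, the set $\Sigma$ can be partitioned into members of $\mathcal H$ that split $C$.*

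*Proof.* Valiant [18] proved that majority has AND/OR formulas of polynomial size. Fixing variables gives the same for every nonconstant threshold function. Take such a formula, with variables indexed by $V$, that accepts exactly the sets of size at least $s+4$.

Fix $a\in V(C)$, and let $K_x(a)$ be the vertex set of the cycle through $a$ in a solution $x$. The formula accepts $V(C)$ and rejects $K_x(a)$. Descend from its root as follows:

- at an OR gate, move to the first child accepting $V(C)$;
- at an AND gate, move to the first child rejecting $K_x(a)$.

Every node visited accepts $V(C)$ and rejects $K_x(a)$. So the final leaf is labelled by a vertex $b\in V(C)\setminus K_x(a)$.

For a leaf $f$, let $H_{a,f}$ be the set of solutions for which the path from the root to $f$ obeys the AND rule. This set does not depend on $C$. As $f$ ranges over the leaves whose paths obey the OR rule for $C$, the nonempty sets $H_{a,f}$ partition $\Sigma$, and each of them splits $C$. Let $\mathcal H$ consist of all the sets $H_{a,f}$. □

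The *anchor* of a cycle is the set of its three smallest vertices, in a fixed order of $V$. For each 3-subset $T$ of $V$ we define the following functions on $\Sigma$:

- $\lambda_T$ is the indicator that $T$ is the anchor of a cycle of the solution;
- $z_{vT}$ is the indicator that $T$ is the anchor of the cycle through $v$;
- $D_T(u,v)=|z_{uT}-z_{vT}|$.

We also put $h_{uv}=1-x_{uv}-\frac12\sum_TD_T(u,v)$. This is the indicator that $u$ and $v$ are nonadjacent vertices of the same cycle. We write $D_T(C)$ and $h(C)$ for sums over the edges of $C$, and $\lambda(U)=\sum_{T\subseteq U}\lambda_T$.

Let $\mathcal G_0$ consist of the $O(n^6)$ nonnegative functions

$$1,\quad\lambda_T,\quad1-\sum_{T\ni v}\lambda_T,\quad h_{uv},\quad D_T(u,v),\quad D_T(u,v)+D_T(v,w)-D_T(u,w).$$

**Proposition 5.** *Suppose that $H$ splits $C$, and let $U=V\setminus V(C)$. On $H$, the following functions belong to $\operatorname{cone}(\mathcal G_0)$:*

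*(a) $\frac12D_T(C)-\lambda_T$, for every $T\not\subseteq U$;*

*(b) $|C|-x(C)-p+\lambda(U)$;*

*(c) $|C|-x(C)-2$.*

*Proof.* Let $a,b$ be the two vertices given by the definition of splitting. Shortcutting one vertex of a closed walk decreases its $D_T$-length by a member of $\mathcal G_0$.

For (a), choose $w\in T\cap V(C)$ and shortcut every vertex of $C$ other than $a,b,w$. The remaining length is $D_T(a,b)+D_T(b,w)+D_T(w,a)$. If $\lambda_T=0$, this length is 0. If $\lambda_T=1$, then $z_{wT}=1$ and at least one of $z_{aT},z_{bT}$ is 0, so the length is 2. In both cases it equals $2\lambda_T$, which proves (a).

Next, observe that

$$|C|-x(C)=h(C)+\tfrac12\sum_TD_T(C)\qquad\text{and}\qquad p-\lambda(U)=\sum_{T\not\subseteq U}\lambda_T.$$

Together with (a), these identities give (b). For (c), shortcut every vertex other than $a$ and $b$, and use that $\sum_TD_T(a,b)=2$ on $H$. □

**Proposition 6.** *There is a linear relaxation of size $n^{O(1)}$ that implies, for every admissible $C$,*

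$$x(C)\le|C|-p+\frac{n-|C|}3\qquad\text{and}\qquad x(C)\le|C|-2.\tag{3}$$

*Proof.* The slack of the first inequality is the function in Proposition 5(b) plus

$$\frac{|U|}3-\lambda(U)=\frac13\sum_{v\in U}\Big(1-\sum_{T\ni v}\lambda_T\Big)+\frac13\sum_{T\not\subseteq U}|T\cap U|\,\lambda_T,$$

which belongs to $\operatorname{cone}(\mathcal G_0)$. The slack of the second is the function in Proposition 5(c). Now apply Proposition 4, Remark 3 and Proposition 1. □

Rounding changes the right-hand side of (2) by at most $2/3$, so Theorem 1(ii) follows. The first inequality in (3) coincides with (2) whenever 3 divides $n-|C|$, and in particular for Hamiltonian cycles. The second coincides with (2) when $|C|=s+4$, which covers the facets of [3, Proposition 3].

### 5.2 Restoring the Rounding

We give one construction for few cycles and another for small $s$.

**Proposition 7.** $\tau_0(n,p)\le2^{O(p)}n^{O(1)}$.

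*Proof.* A random map $V\to\{1,\dots,3p\}$ is injective on a given $3p$-set with probability at least $e^{-3p}$. By a union bound, there is a list of $\lceil3pe^{3p}\ln n\rceil$ maps such that every $3p$-set is mapped injectively by one of them.

For a map $g$ in the list, let $\Sigma_g$ be the set of solutions for which $g$ is the first map that is injective on the union of the $p$ anchors. On $\Sigma_g$, the $2^{3p}$ functions

$$\psi_J=\lfloor|J|/3\rfloor-\lambda(g^{-1}(J)),\qquad J\subseteq\{1,\dots,3p\},$$

are nonnegative. For $U\subseteq V$ and $J=g(U)$ we have $|J|\le|U|$ and

$$\lfloor|U|/3\rfloor-\lambda(U)=\big(\lfloor|U|/3\rfloor-\lfloor|J|/3\rfloor\big)+\psi_J+\sum_{T\subseteq g^{-1}(J),\ T\not\subseteq U}\lambda_T.$$

For $U=V\setminus V(C)$, adding the function in Proposition 5(b) gives the slack of (2). Apply Remark 3 to the sets $H\cap\Sigma_g$ with $H\in\mathcal H$, using $\mathcal G_0$ and the functions $\psi_J$ as generators. □

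**Proposition 8.** *If $s\le p$, then $\tau_0(n,p)\le(2ep/s)^{4s}\,n^{O(1)}$, where the first factor is read as 1 when $s=0$.*

*Proof.* Let $\Sigma_B$ be the set of solutions whose cycles of length at least 4 cover exactly $B$. If $\Sigma_B\ne\emptyset$, then $|B|\le4s$, because $j\le4(j-3)$ for $j\ge4$. Fix such a set $B$. The set $A=V\setminus B$ is covered by triangles, so $p=|A|/3+\lambda(B)$ on $\Sigma_B$.

Let $C$ be admissible, $U=V\setminus V(C)$ and $k=|V(C)\cap A|$. Write $C[A]$ and $C[B]$ for the subgraphs of $C$ induced by its vertices in $A$ and in $B$. On $\Sigma_B$, an edge $uv$ between $A$ and $B$ has $x_{uv}=0$ and $\sum_{T\subseteq B}D_T(u,v)=1$. Summing over the edges of $C$ therefore gives

$$|C|-x(C)=h(C[B])+\tfrac12\sum_{T\subseteq B}D_T(C)+k-x(C[A]).$$

Since $\lfloor|U\cap A|/3\rfloor=|A|/3-\lceil k/3\rceil$, the slack of (2) is the sum of the four terms

$$\begin{aligned}
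\sigma_1&=h(C[B])+\tfrac12\sum_{T\subseteq B}D_T(C)-\sum_{T\subseteq B,\ T\not\subseteq U}\lambda_T,\\
\sigma_2&=\lfloor|U|/3\rfloor-\lfloor|U\cap A|/3\rfloor-\lfloor|U\cap B|/3\rfloor,\\
\sigma_3&=\lfloor|U\cap B|/3\rfloor-\lambda(U\cap B),\\
\sigma_4&=\lfloor2k/3\rfloor-x(C[A]).
\end{aligned}$$

On any set that splits $C$, Proposition 5(a) gives $\sigma_1\in\operatorname{cone}(\mathcal G_0)$. The term $\sigma_2$ is a nonnegative constant. The term $\sigma_3$ is nonnegative and is one of at most $2^{4s}$ functions, all of which we take as generators.

For $\sigma_4$, take as generators the functions $1-x_e$, and the functions $2-x(R)$ for all paths $R$ on four vertices of $A$. They are nonnegative on $\Sigma_B$. For a path $R$ on $j$ vertices of $A$, put $\pi(R)=\lfloor2j/3\rfloor-x(R)$. Group the edges of $R$ consecutively in threes, with at most two left over. This expresses $\pi(R)$ as a sum of these generators.

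If $C[A]$ is a union of paths, then $\sigma_4$ is the sum of their functions $\pi$ and a nonnegative constant.

Otherwise $C[A]=C$. Choose three consecutive edges $e,f,g$ of $C$. Since $|C|\ge4$, we have $x_ex_fx_g=0$ on $\Sigma_B$, and hence

$$\sigma_4=(1-x_e)\,\pi(C-e)+x_e(1-x_f)\,\pi(C-f)+x_ex_f(1-x_g)\,\pi(C-g).$$

So it suffices to add the products of the generators for $\sigma_4$ with all multipliers of these three forms. There are polynomially many such products.

We have used $2^{4s}n^{O(1)}$ generators on each set $H\cap\Sigma_B$. For $s\ge1$ we have $4s\le n\le4p$, so the number of sets $B$ is at most $(en/(4s))^{4s}\le(ep/s)^{4s}$. For $s=0$ only $B=\emptyset$ occurs. Remark 3 and Proposition 1 finish the proof. □

Now use Proposition 7 when $s\ge p$ and Proposition 8 when $s<p$. This gives $\log\tau_\varepsilon\le\log\tau_0=O(\log n+\kappa)$ and completes the proof of Theorem 1.

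## 6 Cut Constraints for Large Values of $p$

Let $p=\lfloor n/3\rfloor$, so that $s\le2$ and $\tau_0(n,p)$ is polynomial. For this case, [3, Propositions 4 and 6] gives two more families of valid inequalities.

- The *restricted cut constraints* are $x(\delta(S))\ge2$ for $2\le|S|\le n-2$. Here $|S|\not\equiv0\pmod3$ if $s=0$, and $|S|\equiv2\pmod3$ if $s=1$.
- The *restricted 3-cut constraints*, for $s=2$, are $x(\delta(S_1,S_2,S_3))\ge2$. Here $S_1,S_2,S_3$ partition $V$, with $|S_1|\equiv|S_2|\equiv2\pmod3$, and $\delta(S_1,S_2,S_3)$ is the set of edges between different parts.

The next result is an analogue modulo 3 of the bounds of [7, 16] for odd cuts.

**Proposition 9.** *Fix $0<\beta\le2$ and let $p=\lfloor n/3\rfloor$. Every linear relaxation implying the above constraints, with right-hand side $\beta$ in place of 2, has size $2^{\Omega(n)}$. The constant in the exponent depends only on $\beta$.*

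*Proof.* We may assume that $n$ is large. In Proposition 2 take $\gamma=\beta/2$, $L=L_0$, and the largest $r$ for which $m\le p-1$. Then $r=\Omega(n)$.

Reserve three vertices $i^1,i^2,i^3$ for each $i\in W$. Cover the other vertices, once and for all, by a cycle $Z$ of length $3+s$ and $p-m-1$ triangles. For a column pattern $Q$, complete these cycles to a solution $x^Q$ as follows:

- for each $i\in S(Q)$, add the triangle $i^1i^2i^3$;
- for each triple $\{i,j,k\}$ of $Q$, add the triangles $i^tj^tk^t$ for $t=1,2,3$.

For a row pattern $P$, let $S_P=\{i^1:i\in S(P)\}$, so that $|S_P|\equiv2\pmod3$. If $s\le1$, take the cut constraint of $S_P$. If $s=2$, take the 3-cut constraint with $S_1=S_P$ and $S_2=V(Z)$.

When $P$ and $Q$ are compatible, the only cycles of $x^Q$ meeting two parts are the triangles $i^1i^2i^3$ with $i\in S(P)\cap S(Q)$. Each contributes two edges, so the slack is $2(\ell(P,Q)-\gamma)$. All other slacks lie in $[0,n]$. Apply Proposition 2 to half of this matrix, and then Proposition 1. □

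There are at most $3^n$ of these constraints, so listing them all is optimal up to the constant in the exponent.

## 7 Conclusion

We have determined, up to constant factors in the exponent, the size of the smallest linear relaxation implying the QHC inequalities. The size is exponential in $n$ when both $p$ and $n-3p$ are proportional to $n$. The cause is the rounding in (2). Without it polynomial size suffices, while reducing the worst-case error below $2/3$ by any fixed amount already requires the same order of exponent as removing the error altogether.

The bounds are asymptotic. The constants in the lower bounds are small, and the relaxations of Section 5 are existence results with large polynomial factors. Two questions remain open: whether (3) is implied by a model small enough for computation, and whether the lower bound of Theorem 1 extends to semidefinite relaxations.

## A Proof of Proposition 2

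Put $\xi=\gamma/200$. Choose $L_0\ge256$ such that $\xi^2L\ge16\ln L$ for all $L\ge L_0$.

**Rectangles.** Write $M$ as a sum of $\operatorname{rank}_+M$ nonnegative matrices of rank one. Each of them has entries at most $\Delta$, so it equals $\Delta fg^\top$ for vectors $f,g$ with entries in $[0,1]$. Such vectors are convex combinations of 0/1 vectors. Hence

$$M=\sum_i\mu_i\,\mathbf 1_{\mathcal A_i\times\mathcal B_i},\qquad\mu_i\ge0,\qquad\mu:=\sum_i\mu_i\le\Delta\operatorname{rank}_+M,$$

where $\mathcal A_i$ is a set of rows and $\mathcal B_i$ is a set of columns. We will bound $\mu$ from below.

**Frames.** A *frame* $(K,\mathcal P,\mathcal Q)$ is a partition of $W$ into an 8-set $K$, a family $\mathcal P$ of $L^3r-1$ triples, and a family $\mathcal Q$ of $Lr-1$ triples. Given a frame, we define random patterns by listing their triples. All other elements are singletons, and all random choices are uniform.

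- For a family $I$ of disjoint triples in $K$, a *row of type $I$* has the triples of $I$, those of $\mathcal Q$, and a random subfamily of $\mathcal P$.
- A *column of type $\emptyset$* has the triples of $\mathcal P$, and those of $\mathcal Q$ except for $r-1$ random ones.
- For a triple $T\subset K$, a *column of type $\{T\}$* has $T$, the triples of $\mathcal P$, and those of $\mathcal Q$ except for $r$ random ones.

Columns of both types have $3r+5$ singletons.

For a frame and a rectangle $\mathcal A\times\mathcal B$, let $a_I$ be the probability that a row of type $I$ lies in $\mathcal A$. Let $b_J$ be the probability that a column of type $J$ lies in $\mathcal B$. We omit braces and empty subscripts, writing $a,a_T,a_{TT'},b,b_T$.

Now choose a random frame and a random ordered pair $(T,T')$ of disjoint triples in $K$. For a quantity $Y$ depending on these choices and on a rectangle, put

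$$\langle Y\rangle=\sum_i\mu_i\,\mathbb E\big[Y(\mathcal A_i\times\mathcal B_i)\big].$$

Let $I\subseteq\{T,T'\}$ and $J\subseteq\{T\}$. A row of type $I$ and a column of type $J$ are always compatible, and they have $8-3|I\cup J|$ common singletons. Therefore

$$\langle a_Ib_J\rangle=8-3|I\cup J|-\gamma.\tag{4}$$

Finally, let $\chi_T=1$ if $b\le Lb_T$, and $\chi_T=0$ otherwise. Put

$$\eta=5\xi+3\mu L^{-\xi r/8}.$$

**Step 1: columns.** We prove that

$$\langle a_T\,b\,(1-\chi_T)\rangle\le\eta.\tag{5}$$

Fix a rectangle, and condition on the set $K\setminus T$, on $\mathcal P$, and on $\mathcal Q^+=\mathcal Q\cup\{T\}$. Then $a_T$ is determined, and $T$ is uniform among the $Lr$ members of $\mathcal Q^+$.

Each $r$-subset $\mathcal Y$ of $\mathcal Q^+$ defines a column with triples $\mathcal P\cup(\mathcal Q^+\setminus\mathcal Y)$. Let $\mathcal F$ be the family of those $\mathcal Y$ whose column lies in $\mathcal B$, and let $\nu$ be its density among all $r$-subsets. If $\nu=0$, then $b=0$ and there is no contribution. Otherwise let $\theta_T$ be the fraction of the members of $\mathcal F$ that contain $T$. Then

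$$b=\nu L\theta_T,\qquad b_T=\nu(1-\theta_T)\frac L{L-1},\qquad\sum_{T\in\mathcal Q^+}\theta_T=r.$$

In particular, $\mathbb E_T[b]=\nu$.

Call $T$ *bad* if $\chi_T=0$. This forces $\theta_T>1/2$. If there are $j$ bad triples, then

$$\mathbb E_T[b(1-\chi_T)]=\frac\nu r\sum_{T\text{ bad}}\theta_T\le\nu\min\{1,j/r\}.$$

For $j\le\xi r$ this is at most $\xi\nu$.

Suppose that $j>\xi r$. On average, a member of $\mathcal F$ contains more than $j/2$ bad triples. So at least a third of the members contain at least $j/4$ of them. A random $r$-subset of $\mathcal Q^+$ contains $k$ given triples with probability at most $L^{-k}$. A union bound and $L\ge256$ give

$$\nu/3\le2^jL^{-j/4}\le L^{-j/8}\le L^{-\xi r/8}.$$

In both cases,

$$\mathbb E_T[b(1-\chi_T)]\le\xi\,\mathbb E_T[b]+3L^{-\xi r/8}.$$

Multiply by $a_T\le1$, remove the conditioning, and sum over the rectangles with weights $\mu_i$. Since $\langle a_Tb\rangle\le5$ by (4), we obtain (5).

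**Step 2: rows.** We prove that, for $I=\emptyset$ and for $I=\{T'\}$,

$$\big\langle|a_{I\cup\{T\}}-a_I|\,b\,\chi_T\big\rangle\le\eta.\tag{6}$$

Fix a rectangle, and condition on the set $K\setminus T$, on $T'$, on $\mathcal Q$, and on $\mathcal P^+=\mathcal P\cup\{T\}$. Then $b_T$ is determined, and $T$ is uniform among the $t=L^3r$ members of $\mathcal P^+$.

Encode a random subfamily of $\mathcal P^+$ by independent uniform signs $\omega_T$, where $+1$ means membership. Let $\varphi(\omega)$ be the indicator that the row whose triples are $I$, $\mathcal Q$ and this subfamily lies in $\mathcal A$. For every $T\in\mathcal P^+$,

$$\mathbb E_\omega[\varphi]=\tfrac12(a_{I\cup\{T\}}+a_I),\qquad2\,\mathbb E_\omega[\varphi\,\omega_T]=a_{I\cup\{T\}}-a_I.$$

So there are fixed signs $\epsilon_T$ such that

$$\mathbb E_T|a_{I\cup\{T\}}-a_I|=\mathbb E_\omega[\varphi X],\qquad\text{where }X=\frac2t\sum_{T\in\mathcal P^+}\epsilon_T\omega_T.$$

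We have $X\le2$, and Hoeffding's inequality gives

$$\Pr(X>\xi/L)\le\exp\!\Big(-\frac{t\xi^2}{8L^2}\Big)=\exp\!\Big(-\frac{\xi^2Lr}8\Big)\le L^{-2r}.$$

Consequently,

$$L\,\mathbb E_T|a_{I\cup\{T\}}-a_I|\le\xi\,\mathbb E_\omega[\varphi]+2L^{1-2r}\le\xi\,\mathbb E_\omega[\varphi]+3L^{-\xi r/8}.$$

Multiply by $b_T\le1$, remove the conditioning, and sum over the rectangles with weights $\mu_i$. By (4), both $\langle a_Ib_T\rangle$ and $\langle a_{I\cup\{T\}}b_T\rangle$ are at most 5. Since $b\chi_T\le Lb_T$, we obtain (6).

**Step 3: the Kneser graph.** The following inequalities hold pointwise:

$$a_T\le a\chi_T+|a_T-a|\chi_T+a_T(1-\chi_T),$$

$$a\chi_T\chi_{T'}\le a_{TT'}+|a_{TT'}-a_{T'}|\chi_T+|a_{T'}-a|\chi_{T'}.$$

Multiply both by $b$, and apply (4)–(6) together with the symmetry between $T$ and $T'$. This gives

$$\langle ab\chi_T\rangle\ge5-\gamma-2\eta,\qquad\langle ab\chi_T\chi_{T'}\rangle\le2-\gamma+2\eta.\tag{7}$$

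Now fix a rectangle and a frame. Then $a$ and $b$ are determined, and $\chi$ is a 0/1 function on the triples of $K$. Let $q$ be its mean.

The pair $(T,T')$ is a random oriented edge of the Kneser graph on the triples of an 8-set. This graph is 10-regular and its least eigenvalue is $-6$ (see [14]). Splitting $\chi$ into its constant and mean-zero parts gives

$$\mathbb E[\chi_T\chi_{T'}]\ge q^2-\tfrac35(q-q^2)=\tfrac75q-\tfrac58+\tfrac85\big(q-\tfrac58\big)^2\ge\tfrac75q-\tfrac58.$$

Multiply by $ab$, average over the frames, and sum over the rectangles. With (7) and $\langle ab\rangle=8-\gamma$, we get

$$2-\gamma+2\eta\ \ge\ \tfrac75(5-\gamma-2\eta)-\tfrac58(8-\gamma).$$

This simplifies to $\eta\ge3\gamma/64$. Since $5\xi=\gamma/40$, it follows that $3\mu L^{-\xi r/8}\ge7\gamma/320$. Therefore

$$\Delta\operatorname{rank}_+M\ \ge\ \mu\ \ge\ \frac\gamma{200}\,L^{\gamma r/1600}.\qquad\square$$
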